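# Minimax Regret of Linear Recourse Bandits, With and Without a Human Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear recourse bandit, a learner chooses one of $K$ treatments and modifies $d_M$ mutable features of a patient, while $d_I$ further features stay fixed. Cao, Gao and Keyvanshokooh proved regret $\tilde O(d\sqrt{KT})$, where $d=d_I+d_M$. We determine the minimax regret up to logarithmic factors for all horizons above a polynomial in $K$ and $d$. It is $(d_M+\sqrt{d_I})\sqrt{KT}$ when patients are fixed in advance, and $(d_M+\min\{K^{1/4}\sqrt{d_I},d_I\})\sqrt{KT}$ when they are chosen adaptively. We then obtain warm-start, human-effort and robustness guarantees for human-AI collaboration at these rates, without conditions on confidence widths or eigenvalues.

## 1 Introduction

A physician who treats a chronic disease may know hundreds of facts about a patient, such as age, genotype and medical history. Only a few of them, such as diet or smoking, can be changed on request. The recourse bandit of Cao, Gao and Keyvanshokooh (2025), henceforth CGK, models the joint choice of a treatment and such a change. Their algorithm RLinUCB has regret $\tilde O(d\sqrt{KT})$. Their HR-Bandit also consults an $\eta$-optimal human, and has regret $\tilde O(\min\{\eta T,d\sqrt{KT}\})$ provided that all confidence widths stay within a constant ratio.

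These bounds charge as much for an immutable feature as for a mutable one. We show that immutable features can be much cheaper. The table gives the coefficient of $\sqrt{KT}$ up to logarithms. The general-purpose bounds are explained in Section 2.

| Patients | CGK | General-purpose bounds | This paper (tight) |
|---|---|---|---|
| Oblivious | $d$ | $\sqrt{d\,d_M}$ | $d_M+\sqrt{d_I}$ |
| Adaptive | $d$ | $\sqrt{Kd\,d_M}$, $\ (Kd^3d_M)^{1/4}$ | $d_M+\min\{K^{1/4}\sqrt{d_I},d_I\}$ |

For example, with two treatments and $d_M=\sqrt d$, the coefficient is $d$ for RLinUCB, at best $d^{3/4}$ for the general-purpose bounds, and $\sqrt d$ here.

Our contributions are the following.

1. For oblivious patients, we attain the first rate using only linear optimization (Theorem 1).
2. For adaptive patients, we attain the second rate (Theorem 2).
3. We prove matching lower bounds, already for two-norm recourse (Theorem 3). Up to logarithms, $d\sqrt{KT}$ is therefore optimal exactly when $d_M\asymp d$, or when patients are adaptive and $K\gtrsim d^2$.
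4. We replace $d$ by the optimal coefficient in the improvement guarantee of HR-Bandit and remove its width-ratio condition. We also bound human effort without an eigenvalue condition (Theorem 4).

## 2 Related Work

**Algorithmic Recourse:** Recourse was first studied for fixed classifiers (Wachter et al., 2017; Ustun et al., 2019). CGK introduced the model used here. Cao et al. (2026) extend it to generalized linear rewards and language-model advisers, and also report lower bounds. To our knowledge, their upper bound remains linear in $d$. We claim no priority for the oblivious lower bound, which follows standard arguments (Rusmevichientong and Tsitsiklis, 2010; Lattimore and Szepesvári, 2020).

**Contextual Bandits:** Algorithm 1 uses the layering of Auer (2002) and Chu et al. (2011). Their method, applied to a net of the recourse set, gives $\tilde O(\sqrt{d\,d_MKT})$. Gaussian widths and Gaussian comparison were used for linear bandits by Wagenmaker et al. (2021) and Gopalan (2026). Our new ingredient is a confidence width that treats the two feature blocks separately.

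For adaptive contexts, the reduction of Foster et al. (2020) gives $\tilde O(K\sqrt{d\,d_MT})$. The closest work is Jin (2026), who discovered the factor $K^{1/4}$ for finite adaptive menus. Jin's large-menu bound, applied to a net in dimension $Kd$, is the remaining table entry.

We borrow two ideas from that paper. One is the family of *repair experts*, with bonuses charged to the played action. The other is to hide a good action in the posterior residual. Jin's lower bound chooses a separate feature vector for each action, so it does not cover treatments that share one patient. Our randomized pairs combine action centering (Greenewald et al., 2017; Krishnamurthy et al., 2018) with a selection rule from dueling bandits (Bengs et al., 2022).

**Human-AI Collaboration:** Cutkosky et al. (2022) study a single initial hint. Conservative bandits ration exploration against a baseline (Wu et al., 2016; Kazerouni et al., 2017). Algorithm 3 rations exploration in the same spirit, but its baseline is a human who may be adversarial.

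## 3 Linear Recourse Bandits

### 3.1 Model

Let $K\ge2$ and $d_I,d_M\ge1$. In round $t$, the learner sees immutable features $z_t\in\mathbb R^{d_I}$ and a nonempty compact recourse set $U_t\subset\mathbb R^{d_M}$. In CGK, $U_t$ consists of the feasible points within distance $\gamma$ of the current mutable features.

The learner chooses $a_t\in[K]$ and $x_t=(z_t,u_t)$ with $u_t\in U_t$. It observes
$$y_t=r(x_t,a_t)+\xi_t,\qquad r(x,a)=x^\top\theta_a,\qquad \theta_a=(\theta_{a,I},\theta_{a,M}).$$
Let $r_t^*$ be the largest feasible mean reward. Put $\mathrm{reg}_t=r_t^*-r(x_t,a_t)$ and $\mathsf{Regret}(T)=\sum_{t\le T}\mathrm{reg}_t$.

**Assumption 1 (Boundedness).** For all feasible $(x,a)$ we have $\|\theta_a\|\le1$, $\|x\|\le\beta$ and $|r(x,a)|\le1$, where $\beta\ge1$. Given the past and the decision, the law of $\xi_t$ depends only on $(x_t,a_t)$ and satisfies $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$.

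Patients are *oblivious* if the sequence $(z_t,U_t)$ is fixed in advance. By conditioning, this includes i.i.d. patients. They are *adaptive* if $(z_t,U_t)$ may depend on $\theta$, the past and external randomness. For $\delta\in(0,1)$, write
$$D_{\rm ob}=d_M^2+d_I,\qquad D_{\rm ad}=d_M^2+d_I\min\{\sqrt K,d_I\},\qquad L_n=4\log\frac{16Kd\beta n}{\delta},$$
and $L=L_T$. Constants $c,C$ and those in $O(\cdot)$ are absolute.

### 3.2 Split Confidence Widths

Partition a design matrix $V\succeq I$ into immutable and mutable blocks, and let $S=V_{MM}-V_{MI}V_{II}^{-1}V_{IM}$. For $x=(z,u)$ define
$$s_I(x)=\|z\|_{V_{II}^{-1}},\qquad s_M(x)=\|u-V_{MI}V_{II}^{-1}z\|_{S^{-1}},\qquad w_V(x)=s_I(x)+\sqrt{d_M}\,s_M(x).$$
All recourses of a patient share $z$, so only the second term has to pay for a uniform bound over recourses.

**Lemma 1 (Split Width).**

(a) Fix $z$ and let $g\sim\mathcal N(0,V^{-1})$. With probability at least $1-2de^{-L}$, every $x=(z,u)$ satisfies $|x^\top g|\le\sqrt{2L}\,w_V(x)$.

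(b) Let $0<\epsilon\le1$. Start from $V=I$ and make $n\le T$ updates $V\leftarrow V+xx^\top$, each with $\|x\|\le\beta$ and $w_V(x)\ge\epsilon$ before the update. Then $n\le10D_{\rm ob}L/\epsilon^2$.

The main text gives proof sketches, and Appendix A gives all proofs in full.

### 3.3 Oblivious Patients and Regret Analysis

Put $\epsilon_\ell=2^{-\ell}$, $\bar\ell=\lceil\log_2(2T)\rceil$, $N=\lceil12L\rceil$ and $\kappa=c/\sqrt L$ with $c$ sufficiently small. Each pair $(\ell,a)$ has its own data set, with $V_{\ell a}=I+\sum x_sx_s^\top$ and $\hat\theta_{\ell a}=V_{\ell a}^{-1}\sum x_sy_s$. All algorithms break ties by a fixed rule.

**Algorithm 1 (Split Elimination).** In round $t$, let $\mathcal C_1$ contain all feasible pairs $(x,a)$. For $\ell=1,\dots,\bar\ell$:

1. For each $a$, draw fresh probes $g_{a1},\dots,g_{aN}\sim\mathcal N(0,V_{\ell a}^{-1})$.
2. Maximize $|x^\top g_{ai}|$ over $(x,a)\in\mathcal C_\ell$ and $i$. If the maximum exceeds $\kappa\epsilon_\ell$, implement the maximizer, store the observation at $(\ell,a)$, and end the round.
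3. Otherwise, let $\mathcal C_{\ell+1}$ contain the pairs in $\mathcal C_\ell$ whose estimate $x^\top\hat\theta_{\ell a}$ is within $2\epsilon_\ell$ of the largest one.

If all levels are passed, implement any remaining pair and store nothing.

Every step maximizes a linear function over $U_t$ intersected with at most $\bar\ell$ halfspaces. For ball or box recourse, this is a convex program.

**Theorem 1 (Regret for Oblivious Patients).** With probability at least $1-\delta$, Algorithm 1 satisfies $\mathsf{Regret}(T)\le CL^{3/2}\sqrt{D_{\rm ob}KT}$.

**Proof Sketch:** If no probe is large, Gaussian comparison shows that the estimates are $\epsilon_\ell$-accurate. A large probe identifies a point with large split width, and Lemma 1 limits the number of such points. □

### 3.4 Adaptive Patients and Regret Analysis

Adaptive patients destroy the independence behind Theorem 1. We instead randomize between two recourses, which removes the immutable features from the estimation of $\theta_{a,M}$.

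Let $\rho=3\sqrt{d_ML}$. Set $\alpha=K^{1/4}$ if $K\le d^2$, and $\alpha=3\sqrt d\,L$ otherwise. Put $J=K\lfloor5dL^2/\alpha^2\rfloor$. An *expert* is a list of at most $J$ repairs $(t,a,\pm)$, with repetitions allowed. It keeps offsets $c_a\in\mathbb R^d$, initially zero. We add one expert that recommends a uniformly random action.

With sums over earlier rounds in which $a$ was played, define
$$\Gamma_a=I+\sum v_{sa}v_{sa}^\top,\qquad \hat\phi_a=\Gamma_a^{-1}\sum\chi_sy_sv_{sa},\qquad V_a=I+\sum\bar x_{sa}\bar x_{sa}^\top .$$

**Algorithm 2 (Paired Recourse).** In round $t$:

1. For each $a$, let $u^0$ maximize $\hat\phi_a^\top u$ over $U_t$, and let $u^1$ maximize $\hat\phi_a^\top u+\rho\|u-u^0\|_{\Gamma_a^{-1}}$ over $U_t$. Set
$$v_{ta}=\tfrac{u^1-u^0}2,\qquad \bar x_{ta}=\big(z_t,\tfrac{u^0+u^1}2\big),\qquad s_{ta}=\|\bar x_{ta}\|_{V_a^{-1}},$$
$$h_{ta}=3\rho\|v_{ta}\|_{\Gamma_a^{-1}},\qquad b_{ta}=\min\{2,\,2\alpha s_{ta}+h_{ta}\}.$$
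2. For each listed repair $(t,a,\pm)$ with $s_{ta}>0$, an expert adds $\pm\alpha\bar x_{ta}/s_{ta}$ to $c_a$. It forms $\vartheta_a=V_a^{-1}(c_a+\sum\bar x_{sa}y_s)$ and recommends the action maximizing $\bar x_{ta}^\top\vartheta_a+\alpha s_{ta}+h_{ta}$.
3. Draw $a_t$ by Exp4.P with confidence parameter $e^{-L}$, and draw an independent fair sign $\chi_t$. Implement $a_t$ with $x_t=\bar x_{ta_t}+\chi_t(0,v_{ta_t})$.
4. Clip $y_t+b_{ta_t}$ to $[-\Lambda,\Lambda]$, where $\Lambda=3+\sqrt{2L}$. Map it affinely to $[0,1]$ and give it to Exp4.P.

**Theorem 2 (Regret for Adaptive Patients).** With probability at least $1-\delta$, Algorithm 2 satisfies $\mathsf{Regret}(T)\le CL^2\sqrt{D_{\rm ad}KT}$.

**Proof Sketch:** The pairs cost $\tilde O(d_M\sqrt{KT})$ and leave a problem with only $K$ choices. Some expert always predicts within $\alpha s_{ta}$. Competing with it costs $\tilde O(\sqrt{KT(J+1)})$, and its bonuses cost $\tilde O(\alpha\sqrt{dKT})$. □

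### 3.5 Lower Bounds

**Theorem 3 (Minimax Lower Bounds).** Let $T\ge(Kd)^5$. Consider instances satisfying Assumption 1 with $\beta=2$, standard Gaussian noise, and each $U_t$ a Euclidean ball of radius $1/2$. For every policy:

(a) some oblivious instance has $\mathbb E\,\mathsf{Regret}(T)\ge c\sqrt{D_{\rm ob}KT}$;

(b) some adaptive instance has $\mathbb E\,\mathsf{Regret}(T)\ge c\sqrt{D_{\rm ad}KT/\log K}$.

**Proof Sketch:** For (b), each episode picks a secret treatment and presents patients aligned with its whitened estimation error in $m\asymp\min\{\sqrt K,d_I\}$ coordinates. The treatment gains about $\sqrt m$ standard deviations, yet the features do not reveal which treatment it is. □

With $\delta=1/T$, Theorems 1 and 2 match these bounds up to logarithms.

## 4 Human-AI Linear Recourse Bandits

### 4.1 Audit Algorithm

Let $D$ be $D_{\rm ob}$ or $D_{\rm ad}$, according to the patients. Let *Base* run the corresponding algorithm afresh on epochs $j=0,1,\dots$, with horizon $2^j$ and confidence parameter $\delta2^{-j-1}$. An epoch that has started by round $n$ has logarithmic factor at most $2L_n$. Summing over epochs, with probability at least $1-\delta$ the regret of Base is at most
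$$R(n)=CL_n^2\sqrt{DKn}\qquad\text{for all }n\ge1,$$
where we take $C\ge11$.

Since $L_n>16$, the ratio $R(n)/n$ decreases to zero on $[1,\infty)$. For a tolerance $\Delta\in(0,1]$, define real numbers $n_1,n_0$ by
$$R(n_1)=\Delta n_1=n_0 .$$
Thus $n_1=\tilde O(KD/\Delta^2)$ and $n_0=\tilde O(KD/\Delta)$. Neither depends on the horizon.

**Algorithm 3 (Audit).** Set $Z=0$. While $t\le n_1$ and $Z\le2n_0$:

1. Ask the human for a feasible recourse and action. If $t\le n_0$, implement them and end the round.
2. Draw $B_t\sim\mathrm{Bernoulli}(p_t)$, where $p_t=t/(2n_1)$. If $B_t=1$, give this round to a first copy of Base. Otherwise implement the human's proposal.
3. Add $\psi_ty_t$ to $Z$, where $\psi_t=B_t/p_t-(1-B_t)/(1-p_t)$.

Give all later rounds to a fresh copy of Base.

### 4.2 Regret Analysis

The human may know $\theta$ and the whole past. Let $\tau$ be the last round in which the human is asked. Let $\eta_t$ be the one-step regret of the proposal, and put $H_n=\sum_{t\le\min\{n,\tau\}}\eta_t$.

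**Theorem 4 (Human-AI Guarantees).** For every human, with probability at least $1-3\delta$, the following hold for all $n$.

(i) *Warm start:* $\mathsf{Regret}(n)\le\min\{\tfrac32H_n+2\Delta n,\ H_n+2R(n)\}$.

(ii) *Human effort:* the human is asked at most $n_1$ times.

(iii) *Improvement:* if $\eta_t\le\eta$ for all $t\le\tau$ and $\Delta=\eta/4$, then $\mathsf{Regret}(n)\le\min\{2\eta n,\ 6R(n)\}$.

(iv) *Robustness:* $\mathsf{Regret}(n)\le R(n)+5L_{n_1}n_0$.

**Proof Sketch:** The first copy receives at most $n^2/n_1$ of the first $n$ rounds, so it costs at most $\Delta n$. The statistic $Z$ estimates its advantage over the human. Early dismissal occurs only after the human has lost enough to pay for a restart. Until dismissal, the human cannot have lost much more than that. □

Appendix B compares these statements with those of CGK.

## 5 Conclusion and Future Work

Mutable features enter the minimax regret linearly. Immutable features enter through a square root, with an extra factor of up to $K^{1/4}$ for adaptive patients. Several questions remain. Algorithm 2 is not computationally efficient. We have not optimized the logarithms or the horizon condition in Theorem 3. We also do not know the optimal dependence on $K$ and $D$ of the human effort or of the additive term in Theorem 4(iv).

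## Appendix A: Proofs

We use four known results.

**(F1) Elliptical potential** (Lattimore and Szepesvári, 2020, Lemma 19.4, and Cauchy–Schwarz). Let $v_1,\dots,v_T\in\mathbb R^k$ have norm at most $\beta$, and let $W_{ta}=I+\sum_{s<t:a_s=a}v_sv_s^\top$. Then $\log\det W_{ta}\le kL$ for $t\le T+1$, and $\sum_t\min\{1,\|v_t\|_{W_{ta_t}^{-1}}\}\le\sqrt{2kKLT}$.

**(F2) Ridge confidence** (Abbasi-Yadkori et al., 2011, Theorem 2). Suppose the design is predictable, the noise is conditionally $\sigma$-sub-Gaussian, and $\|\phi\|\le1$. With probability at least $1-e^{-L}$, the ridge estimate with regularizer $I$ and design matrix $W$ satisfies $\|\hat\phi-\phi\|_W\le1+\sigma\sqrt{2L+\log\det W}$ at all times.

**(F3) Talagrand's comparison** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\mathbb E\exp(x^\top e)\le\exp(\|x\|_\Sigma^2/2)$ for all $x$. Let $g\sim\mathcal N(0,\Sigma)$ and let $X$ be compact. With probability at least $1-2\exp(-L)$,
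$$\sup_{x\in X}|x^\top e|\le C\Big(\mathbb E\sup_{x\in X}|x^\top g|+\sqrt L\sup_{x\in X}\|x\|_\Sigma\Big).$$

**(F4) Exp4.P** (Beygelzimer et al., 2011, Theorem 2). Suppose each round's reward vector in $[0,1]^K$ and advice are fixed before its action is drawn. Suppose the $N_e$ experts include the uniform one and $\log(N_e/\delta')\le KT$. With probability at least $1-\delta'$, Exp4.P earns at least the best expert's total reward minus $6\sqrt{KT\log(N_e/\delta')}$.

### Proof of Lemma 1

Define the linear map $Px=\big(V_{II}^{-1/2}z,\ S^{-1/2}(u-V_{MI}V_{II}^{-1}z)\big)$. Block inversion gives $V^{-1}=P^\top P$, so $\|x\|_{V^{-1}}^2=s_I^2+s_M^2$.

(a) Write $g=P^\top f$ with $f=(f_I,f_M)$ standard normal. With probability at least $1-2(d_M+1)e^{-L}$, we have $|(V_{II}^{-1/2}z)^\top f_I|\le\sqrt{2L}\,s_I$ and $\|f_M\|_\infty\le\sqrt{2L}$. Now apply Cauchy–Schwarz to the mutable part of $x^\top g=(Px)^\top f$.

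(b) An update multiplies $\det V$ by $1+s_I^2+s_M^2$ and $\det V_{II}$ by $1+s_I^2$. Since $\det V=\det V_{II}\det S$, it multiplies $\det S$ by $1+s_M^2/(1+s_I^2)$. Thus $\log\det V_{II}$ and $\log\det S$ start at zero and never decrease. By (F1) and $S\preceq V_{MM}$, they are at most $d_IL$ and $d_ML$ respectively.

If $s_I\ge\epsilon/2$, the first grows by at least $\epsilon^2/8$. Otherwise $s_M^2\ge\epsilon^2/(4d_M)$ and $1+s_I^2\le5/4$, so the second grows by at least $\epsilon^2/(10d_M)$. Hence $n\le(8d_I+10d_M^2)L/\epsilon^2$. ∎

### Proof of Theorem 1

*Independence.* Generate a reward stored at level $\ell$ in round $t$ from an independent seed attached to $(t,\ell)$. By Assumption 1, this preserves the law of the process. Let $\mathcal G_\ell$ be generated by the reward seeds of levels below $\ell$ and all the standard normal vectors behind the probes.

Rewards stored at a level are used only to form the next level's candidates. By induction on $t$, the sets $\mathcal C_\ell$, the rounds stored at level $\ell$ and their decisions are therefore $\mathcal G_\ell$-measurable. Given $\mathcal G_\ell$, the noises stored at level $\ell$ are independent and 1-sub-Gaussian.

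*Accuracy.* Fix $(t,\ell,a)$ such that round $t$ reaches level $\ell$ and $X=\{x:(x,a)\in\mathcal C_\ell\}$ is nonempty. With $V=V_{\ell a}$, put
$$F(g)=\sup_{x\in X}|x^\top g|,\qquad W=\mathbb E_{g\sim\mathcal N(0,V^{-1})}F(g),\qquad \varrho=\sup_{x\in X}\|x\|_{V^{-1}}\le\sqrt{\pi/2}\,W.$$
We have $\hat\theta_{\ell a}-\theta_a=V^{-1}\sum x_s\xi_s-V^{-1}\theta_a$. Given $\mathcal G_\ell$, the first term satisfies (F3) with $\Sigma=V^{-1}$. Also $F(V^{-1}\theta_a)\le\varrho$. So, with probability at least $1-2e^{-L}$,
$$F(\hat\theta_{\ell a}-\theta_a)\le C_1\sqrt L\,W,\qquad C_1\ge1.\tag{1}$$

Next condition on the history just before the probes are drawn. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le\varrho^2$, so $\mathbb EF^2\le3W^2$. By the Paley–Zygmund inequality, each probe has $F\ge W/2$ with probability at least $1/12$. Hence, with probability at least $1-e^{-L}$,
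$$\max_iF(g_{ai})\ge W/2.\tag{2}$$

There are at most $2KT^2$ triples $(t,\ell,a)$. Thus (1), (2) and Lemma 1(a) for every probe all hold, except with probability $2KT^2(3+2dN)e^{-L}\le\delta$. We work on this event and take $\kappa=1/(2C_1\sqrt L)$.

If level $\ell$ is passed, (2) gives $W\le2\kappa\epsilon_\ell$. By (1), all estimates on $\mathcal C_\ell$ are then $\epsilon_\ell$-accurate. Inductively, an optimal pair survives, and every pair in $\mathcal C_{\ell+1}$ has regret at most $4\epsilon_\ell$. A round stored at level $\ell$ therefore costs at most $8\epsilon_\ell$, which also holds for $\ell=1$. Unstored rounds cost at most $2$ in total.

*Counting.* By Lemma 1(a), a point stored at $(\ell,a)$ has $w_V(x)\ge\kappa\epsilon_\ell/\sqrt{2L}$. By Lemma 1(b), level $\ell$ stores at most $Q/\epsilon_\ell^2$ rounds, where $Q=O(KD_{\rm ob}L^3)$. Splitting the levels at any $\epsilon>0$ gives
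$$\mathsf{Regret}(T)\le2+8\epsilon T+\sum_{\ell:\epsilon_\ell>\epsilon}\frac{8Q}{\epsilon_\ell}\le2+8\epsilon T+\frac{16Q}\epsilon .$$
Take $\epsilon=\sqrt{Q/T}$. ∎

### Proof of Theorem 2

Put $\bar r_{ta}=\bar x_{ta}^\top\theta_a$. The numbers $\bar r_{ta}$ and $v_{ta}^\top\theta_{a,M}$ are the half-sum and half-difference of two feasible mean rewards, so both lie in $[-1,1]$.

*Step 1: recourses.* For $a=a_t$,
$$\chi_ty_t=v_{ta}^\top\theta_{a,M}+\chi_t(\bar r_{ta}+\xi_t).$$
Given the past, the patient and $a_t$, the last term has moment generating function at most $\cosh(\lambda\bar r_{ta})e^{\lambda^2/2}\le e^{\lambda^2}$. By (F1) and (F2), $\|\hat\phi_a-\theta_{a,M}\|_{\Gamma_a}\le\rho$ at all times and for all $a$, except with probability $Ke^{-L}$.

Drop the indices. For every $u\in U_t$, the choice of $u^1$ gives
$$\theta_M^\top(u-u^0)\le\hat\phi^\top(u-u^0)+\rho\|u-u^0\|_{\Gamma^{-1}}\le2\hat\phi^\top v+2\rho\|v\|_{\Gamma^{-1}}.$$
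Subtract $\theta_M^\top v\ge\hat\phi^\top v-\rho\|v\|_{\Gamma^{-1}}$. The choice of $u^0$ gives $\hat\phi^\top v\le0$, so
$$\max_{u\in U_t}r((z_t,u),a)\le\bar r_{ta}+h_{ta}.\tag{3}$$

*Step 2: a good expert.* This step adapts Jin (2026). Consider an oracle that behaves like an expert but knows $\theta$. While some action has $|\bar x_{ta}^\top(\theta_a-\vartheta_a)|>\alpha s_{ta}$, it makes the repair with the sign of this error. Let $\Phi_a=\|\vartheta_a-\theta_a\|_{V_a}^2$, which is initially at most $1$. A repair changes $\Phi_a$ by
$$\alpha^2-2\alpha|\bar x_{ta}^\top(\theta_a-\vartheta_a)|/s_{ta}<-\alpha^2 .$$

When $a$ is played, put $s=s_{ta}$, $q=\bar x_{ta}^\top(\vartheta_a-\theta_a)$, $\tilde q=q/(1+s^2)$ and $\bar\xi=y_t-\bar r_{ta}$. As in Step 1, $\bar\xi$ has conditional moment generating function at most $e^{\lambda^2}$. The update adds $\bar x_{ta}\bar\xi$ to $V_a(\vartheta_a-\theta_a)$. By the Sherman–Morrison formula, it changes $\Phi_a$ by
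$$\frac{2q\bar\xi-q^2+s^2\bar\xi^2}{1+s^2}\le(2\tilde q\bar\xi-\tilde q^2)+\bar\xi^2\log(1+s^2).$$

The process $\exp\big(\frac14\sum(2\tilde q\bar\xi-\tilde q^2)\big)$ is a supermartingale. By Ville's inequality, the sum never exceeds $4L$, except with probability $e^{-L}$ per action. Also $\bar\xi^2\le4L$ in all rounds, except with probability $2Te^{-L}$. Finally, $\sum\log(1+s^2)=\log\det V_a\le dL$.

Since $\Phi_a\ge0$, action $a$ receives at most $(1+4L+4dL^2)/\alpha^2\le5dL^2/\alpha^2$ repairs. The oracle's list is therefore one of the experts. That expert makes the oracle's recommendations $a_t^\circ$ along the realized history.

After the repairs, every prediction is accurate to $\alpha s_{ta}$. By (3), the largest index is at least $r_t^*$, so $r_t^*\le\bar r_{ta}+2\alpha s_{ta}+h_{ta}$ for $a=a_t^\circ$. Since also $r_t^*\le\bar r_{ta}+2$,
$$r_t^*\le\bar r_{ta_t^\circ}+b_{ta_t^\circ}.\tag{4}$$

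*Step 3: aggregation.* Generate $\chi_t$ and a potential reward $y_t(a)$ for each action before $a_t$ is drawn. None of the values $y_t(a)+b_{ta}$ is clipped, except with probability $2KTe^{-L}$. There are $N_e\le(2KT+1)^J+1$ experts, so $\log N_e+L\le(J+2)L$.

If $(J+2)L>KT$, then (5) below follows from $\mathsf{Regret}(T)\le2T$, and any play may be used. Otherwise (F4) gives
$$\sum_t\big(y_t(a_t^\circ)+b_{ta_t^\circ}\big)\le\sum_t(y_t+b_{ta_t})+O\big(L\sqrt{KT(J+2)}\big).$$
The action $a_t^\circ$ is determined before the current sign and noise. Hence $\sum_t(\bar r_{ta_t^\circ}-y_t(a_t^\circ))$ and $\sum_t\xi_t$ are each at most $2\sqrt{LT}$, except with total probability $2e^{-L}$. Combining these bounds with (4), and bounding $\sum_tb_{ta_t}$ by (F1), we obtain
$$\mathsf{Regret}(T)=O\Big(d_ML\sqrt{KT}+\alpha\sqrt{dKLT}+L\sqrt{KT(J+2)}\Big).\tag{5}$$
The failure probabilities sum to at most $10KTe^{-L}\le\delta$.

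If $K\le d^2$, then $J\le5\sqrt K\,dL^2$. Otherwise $J=0$. In both cases (5) is $O\big(L^2(d_M+\min\{K^{1/4}\sqrt d,d\})\sqrt{KT}\big)$. If $d_I\le d_M$, the minimum is at most $2d_M$. Otherwise $d\le2d_I$. The theorem follows. ∎

### Proof of Theorem 3

Unless specified otherwise, $U_t$ is centered at zero and $z_t=e_1$. Rounds left over by rounding repeat the last patient and have nonnegative regret. We use the chain rule for the Kullback–Leibler divergence (KL) and Pinsker's inequality.

**Part (a), immutable features.** Let $\theta_{a,M}=0$, $n=\lfloor T/d_I\rfloor$ and $\epsilon=\frac12\sqrt{K/n}$. Block $j\le d_I$ has $n$ rounds with $z_t=e_j$. In coordinate $j$, an independent uniform action $A_j$ has parameter $\epsilon$, and all others have $0$. Then $\|\theta_a\|^2\le d_I\epsilon^2\le1$.

Compare block $j$ with the experiment in which all its means are zero. Averaged over $A_j$, the KL from that experiment is $n\epsilon^2/(2K)=1/8$. The expected fraction of the block spent on $A_j$ is thus at most $1/K+1/4\le3/4$. The average regret is at least $d_In\epsilon/4\ge\sqrt{d_IKT}/12$. This proves (a) when $d_M\le2$.

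**Part (a), mutable features.** Let $p=d_M-2\ge1$, $\epsilon^2=\frac14\sqrt{K/T}$ and $f_a=(\cos\frac{2\pi a}K,\sin\frac{2\pi a}K)$. Set $\theta_{a,I}=0$ and $\theta_{a,M}=(f_a/2,\epsilon\omega_a)$, where $\omega\in\{\pm1\}^{K\times p}$ is uniform. Since $p\epsilon^2\le K^{-2}$, all parameters have the same norm $\nu\in[1/2,1]$.

Block $b\le K$ has $\lfloor T/K\rfloor$ rounds with $U_t$ centered at $(f_b/2,0)$. Write $u_t=(f_b/2,0)+v_t/2$ with $\|v_t\|\le1$, and let $i$ index the last $p$ coordinates. If $a_t=a$, then
$$\mathrm{reg}_t=\frac{1-f_a^\top f_b}4+\frac{\nu-\theta_{a,M}^\top v_t}2\ \ge\ \frac{2}{K^2}\mathbf 1\{a\ne b\}+\frac18\sum_i\Big(v_{ti}-\frac{\epsilon\omega_{ai}}\nu\Big)^2 .$$
Here we used $1-\cos(2\pi/K)\ge8/K^2$ and $\nu-\theta_{a,M}^\top v\ge\frac\nu2\|v-\theta_{a,M}/\nu\|^2$. Whichever action is played, it follows that
$$\mathrm{reg}_t\ge\frac{\epsilon^2}8\,\#\{i:\operatorname{sign}v_{ti}\ne\omega_{bi}\},\qquad \sum_iv_{ti}^2\le16\,\mathrm{reg}_t+8p\epsilon^2.\tag{6}$$

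Let $\bar R$ be the expected regret averaged over $\omega$, and suppose $\bar R\le p\epsilon^2T/2$. Flipping $\omega_{ai}$ gives KL equal to $\frac{\epsilon^2}2\mathbb E_\omega\sum_{t:a_t=a}v_{ti}^2$. By (6), its average over $(\omega,a,i)$ is at most
$$\frac{\epsilon^2(16\bar R+8p\epsilon^2T)}{2Kp}\le\frac{8\epsilon^4T}K=\frac12 .$$
The average total variation distance is then at most $1/2$. So the signs in (6) are wrong with average probability at least $1/4$. In either case,
$$\bar R\ge p\epsilon^2T/64=p\sqrt{KT}/256.$$
Since $p\ge d_M/3$, the larger of the two constructions proves (a).

**Part (b).** Let $Q=432^2$ and $m=\min\{d_I,\lfloor\sqrt{K/(2Q)}\rfloor\}$. Let $C_0$ be a large constant. If $m<C_0\log K$, then $\min\{\sqrt K,d_I\}=O(\log K)$ and (a) suffices. Assume from now on that $m\ge C_0\log K$.

*Construction.* Put
$$k=\lfloor d_I/m\rfloor,\quad J=Qm^2\le K/2,\quad n=\lfloor T/(kJ)\rfloor,\quad \sigma^2=Km/(Jn).$$
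Set $\theta_{a,M}=0$ and draw $\theta_{a,I}\sim\mathcal N(0,\sigma^2I)$ independently. We restore the norm constraint at the end.

Take $k$ disjoint groups of $m$ immutable coordinates. Treat the groups in turn, each for $J$ episodes of $n$ rounds, with $z_t$ supported on the current group. Below, $\theta_a$ denotes the restriction to this group.

At the start of an episode, let $\Sigma_a^{-1}=\sigma^{-2}I+\sum z_sz_s^\top$ and $\mu_a=\Sigma_a\sum z_sy_s$. The sums run over this group's earlier plays of $a$. Choose $A$ uniformly from the set $\mathcal U$ of actions not yet chosen in this way for the group, so that $|\mathcal U|\ge K/2$. Throughout the episode, present
$$z=g/\|g\|,\qquad g=\Sigma_A^{-1/2}(\theta_A-\mu_A).$$

*Posterior.* Let $\mathcal H$ contain the learner's random seed, all earlier observations, and the pairs $(A,g)$ of earlier episodes. We claim that $\theta_a$ is $\mathcal H$-measurable for $a\notin\mathcal U$, and that given $\mathcal H$ the other $\theta_a$ are independent $\mathcal N(\mu_a,\Sigma_a)$.

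This holds at the start of the group. If it holds before an episode, then revealing $(A,g)$ is equivalent to revealing $(A,\theta_A)$ and leaves the other laws unchanged. The patient is then fixed, and the likelihood of the episode is a product of one Gaussian factor per action. The claim follows by induction.

Consequently, $g$ is standard normal and independent of $(\mathcal H,A,(\theta_b)_{b\ne A})$. In particular, $A$ is uniform on $\mathcal U$ given $(\mathcal H,g)$.

*Gap.* Put $h_a=\|g\|\,z^\top\Sigma_a^{1/2}z\in[0,\sigma\|g\|]$, so that $z^\top\theta_A=z^\top\mu_A+h_A$. Let $N_a$ count the plays of $a$ in the episode. The regret of the episode is at least
$$(n-N_A)h_A-nY,\qquad Y=|z^\top\mu_A|+\max_{b\ne A}|z^\top\theta_b|.\tag{7}$$
The group has at most $Jn$ earlier rounds, so $\mathbb E\operatorname{tr}\Sigma_A^{-1}/m\le\sigma^{-2}+2Jn/(Km)=3\sigma^{-2}$. Jensen's inequality for $x\mapsto x^{-1/2}$ and the bound $\mathbb E\|g\|\ge\sqrt{2m/\pi}$ give
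$$\mathbb Eh_A=\mathbb E\|g\|\cdot\mathbb E\operatorname{tr}\Sigma_A^{1/2}/m\ge\sigma\sqrt m/3 .$$

The action $A$ is independent of $\theta$, and $\mu_A=\mathbb E[\theta_A\mid\mathcal H,A]$. Hence $\mathbb E(z^\top\mu_A)^2=\mathbb E\|\mu_A\|^2/m\le\sigma^2$. Given $(A,z)$, each $z^\top\theta_b$ with $b\ne A$ is $\mathcal N(0,\sigma^2)$. For $C_0$ large enough,
$$\mathbb EY\le\sigma\big(1+\sqrt{2\log(2K)}\big)\le\sigma\sqrt m/12 .$$

*Indistinguishability.* Condition on $(\mathcal H,g)$. Let $P_0$ be the law of the episode when each $b\in\mathcal U$ has mean $z^\top\mu_b+\|z\|_{\Sigma_b}W_b$, with independent standard normal $W_b$. Actions outside $\mathcal U$ keep their true means, and $W$ is included in the sample space.

The true law $P_a$ given $A=a$ differs only in that action $a$ has mean $z^\top\mu_a+h_a$. Therefore
$$\sum_{a\in\mathcal U}\mathrm{KL}(P_0\|P_a)=\tfrac12\mathbb E_0\sum_{a\in\mathcal U}N_a\big(\|z\|_{\Sigma_a}W_a-h_a\big)^2\le n\sigma^2\big(\mathbb E\max_aW_a^2+\|g\|^2\big).$$
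We have $\mathbb E\max_aW_a^2\le4\log(\sqrt2K)\le m$. Averaged over $a$, $g$ and $\mathcal H$, the KL is thus at most $4n\sigma^2m/K=4/Q$. Pinsker's inequality gives
$$\mathbb EN_A/n\le2/K+\sqrt{2/Q}\le3/\sqrt Q=1/144 .$$
By Cauchy–Schwarz and $N_A\le n$, we get $\mathbb E[h_AN_A]/n\le\sigma\sqrt m/12$.

*Conclusion.* By (7), each episode costs at least $n\sigma\sqrt m/6$ in expectation. Since $kJn\ge T/2$ and $km\ge d_I/2$, the Bayesian regret is at least $\sqrt{m\,d_IKT}/12$.

Return to the full parameter vectors. Since $\sigma^2\le2Kd/T$, the event $\max_a\|\theta_a\|>1$ contributes at most
$$2T\sum_a\mathbb E\|\theta_a\|^4\le6TKd^2\sigma^4\le24K^3d^4/T\le3 .$$
This is less than half of the preceding bound. Some admissible $\theta$ therefore has expected regret at least $\sqrt{m\,d_IKT}/24$. Since $m\ge c\min\{\sqrt K,d_I\}$, combining this with (a) proves (b). ∎

### Proof of Theorem 4

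Part (ii) holds by construction. Write $\bar L=L_{n_1}$ and $G=\Delta^2n_1=C^2\bar L^4DK\ge121\bar L^2$. Then $R(n)\le\sqrt{Gn}$ for $n\le n_1$, and $R(n)\le\Delta n$ for $n\ge n_1$.

*The two copies.* Draw all coins in advance, hidden from the human and the environment, with $B_t=0$ for $t\le n_0$. For oblivious patients, the first copy sees a prefix of a sequence that is fixed given the coins. The second copy sees a sequence that is fixed given the history up to $\tau$. For adaptive patients, each copy faces an adaptive environment. So both copies obey the bound $R$, except with probability $2\delta$.

For $n_0<n\le n_1$, the mean of $\sum_{t\le n}B_t$ is at most $n^2/(2n_1)$, and $n^2/n_1\ge G$. By Chernoff's bound, the sum is at most $n^2/n_1$, except with probability $e^{-G/6}\le e^{-\bar L}$. On the intersection of these events,
$$\text{the first copy's regret up to round }n\text{ is at most }\min\{\Delta n,\ R(n),\ n_0\}.\tag{8}$$

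*The statistic.* For $n_0<t\le\tau$, checking the two values of $B_t$ gives
$$\psi_ty_t=\eta_t-B_t\,\mathrm{reg}_t/p_t+m_t,\qquad m_t=\psi_t(c_t+\xi_t),\qquad c_t=r_t^*-p_t\eta_t\in[-1,1].$$
Condition on the past, the patient and the proposal. Then $c_t$ is fixed, $\mathbb E\psi_t=0$, $\mathbb E\psi_t^2\le2/p_t$ and $|\psi_t|\le2/\Delta$.

For $|\lambda|\le\Delta/4$, the variable $X=\lambda\psi_tc_t+\lambda^2\psi_t^2/2$ satisfies $|X|\le\frac54|\lambda\psi_t|\le1$. Hence
$$\mathbb Ee^{\lambda m_t}\le\mathbb Ee^X\le1+\mathbb EX+\mathbb EX^2\le e^{5\lambda^2/p_t}.$$
Also $\sum1/p_t\le2n_1\bar L$ and $n_1^{-1/2}\le\Delta/4$. Apply Ville's inequality with $\lambda=\pm n_1^{-1/2}$. Except with probability $2e^{-\bar L}$, all partial sums of $m_t$ have absolute value at most $11\bar L\sqrt{n_1}\le n_0$. Writing $Z_n$ for the statistic after round $n\le\tau$, we get
$$\Big|Z_n-\sum_{n_0<t\le n}\big(\eta_t-B_t\,\mathrm{reg}_t/p_t\big)\Big|\le n_0.\tag{9}$$
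The total failure probability is at most $2\delta+(n_1+2)e^{-\bar L}\le3\delta$.

*Part (i).* By (8),
$$\mathsf{Regret}(n)\le H_n+\min\{\Delta n,R(n)\}+R(n)\mathbf 1\{n>\tau\}.$$
This gives the second bound, and also the first when $n\le\tau$ or $n\ge n_1$. If $\tau<n<n_1$, then $Z_\tau>2n_0$, so (9) gives $H_n>n_0$. Then $R(n)\le\sqrt{Gn}=\sqrt{n_0\Delta n}\le(H_n+\Delta n)/2$, as required.

*Part (iii).* We have $H_n\le4\Delta\min\{n,n_1\}\le\min\{\eta n,4R(n)\}$. Substitute this into (i).

*Part (iv).* By (8), the rounds $t\in[2^j,2^{j+1})$ contribute at most $(2n_1/2^j)\Delta2^{j+1}=4n_0$ to $\sum B_t\,\mathrm{reg}_t/p_t$. There are at most $\bar L$ such intervals. Since $Z_{\tau-1}\le2n_0$, (9) gives $\sum_{n_0<t<\tau}\eta_t\le(3+4\bar L)n_0$.

The remaining proposals cost at most $2n_0+2\le4n_0$, and the first copy costs at most $n_0$. Thus
$$\mathsf{Regret}(n)\le R(n)+(8+4\bar L)n_0\le R(n)+5\bar Ln_0 .\qquad∎$$

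## Appendix B: Discussion on Assumptions

CGK assume $\|x\|\le\beta_{\mathcal X}$ and $\|\theta_a\|\le\beta_\Theta$. Dividing rewards by $\max\{1,\beta_{\mathcal X}\beta_\Theta\}$ and rescaling features gives the bounds in Assumption 1. Our regret bounds are then multiplied by this constant. We need neither their lower bound on $\|x\|$, nor their width-ratio condition, nor eigenvalue growth.

Theorem 4 differs in form from their guarantees in two ways. Its warm start bounds the regret of every initial segment rather than of every single round. Its robustness bound has an additive term that does not depend on the horizon. This term is $\tilde O(\sqrt{DKT})$ once $\Delta\ge\sqrt{DK/T}$.

Without a further condition, some concession of each kind is unavoidable. Take two actions with constant means, and a human who always proposes action 1, of mean $0$. Action 2 has mean $-1$ in one instance and $+1$ in another. The instances look identical until action 2 is tried, and the human is optimal in the first.

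A per-round regret bound below $1$ in the first instance forbids action 2 forever, which forces linear regret in the second. Likewise, the bound in Theorem 4(i) forbids action 2 while $n<1/(2\Delta)$, which forces regret of order $1/\Delta$ in the second instance.
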